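# EXACT CONVERGENCE RATES OF THE SAMPLE AVERAGE APPROXIMATION FOR QUADRATIC RECOURSE WITH WEIBULL-TYPE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with quadratic continuous recourse, a fixed recourse matrix and nonempty bounded feasible sets. The other second-stage data, including a possibly indefinite Hessian, are affine in a random vector with polyhedral support and Weibull-type tails of index $\alpha$. We first show that a cubic polynomial which is unbounded below on a polyhedron decreases there with order $1$, $3/2$, $2$ or $3$. We then classify the convergence rates of the sample average approximation when the technology matrix is deterministic. For all but at most three values of $\varepsilon$, the probability that $N$ samples miss the optimal value by $\varepsilon$ is either exponentially small or $\exp(-\Theta(N^{\alpha/r}))$ with $r\in\{1,3/2,2,3\}$. For an arbitrary technology matrix, we find the exact logarithmic asymptotics of the probability of underestimation whenever it is not exponentially small. The order that governs it can be $3$ or any rational number in $(0,2]$. Finally, we give an instance with a random technology matrix in which the rate is set by about $\sqrt N$ large scenarios.

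## 1. Introduction

A two-stage stochastic program selects a decision before the random data are observed and pays for a corrective action afterwards. The expected cost of this action can seldom be computed exactly. The sample average approximation (SAA) replaces it by an average over $N$ independent scenarios. Under exponential moment conditions, the probability of a given error in the optimal value decays exponentially in $N$; see [15].

Chen and Han [7] studied the following model with quadratic recourse:

$$
v=\min_{x\in X} f(x),\qquad f(x)=\tfrac12x^TGx+g^Tx+E\,\Phi(x,\xi),\tag{1}
$$

$$
\Phi(x,\xi)=\min\left\{\tfrac12z^TH(\xi)z+u(\xi)^Tz:\ Wz\le h(\xi)-T(\xi)x\right\}.\tag{2}
$$

Here $X\subset\mathbb R^n$ is a polyhedron, $\xi$ has distribution $P$ on $\Xi\subset\mathbb R^s$, and $H,u,h,T$ are affine in $\xi$. The matrix $H(\xi)$ is symmetric but may be indefinite. We write $F(x,\xi)$ for the feasible set of (2). Replacing the expectation in (1) by the average over an i.i.d. sample $\xi^1,\dots,\xi^N$ gives the objective $f_N$ and the optimal value $v_N$.

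Because the Hessian is random, $\Phi$ can grow like $\|\xi\|^3$. The exponential convergence result of [7] assumes that $\Phi(x,\xi)$ has a finite moment generating function near zero, and this can fail even for normal data. We therefore ask: *which convergence rates can SAA actually have for problem (1)-(2)?*

Nonasymptotic bounds for SAA under heavy tails are given in [14]. For tails like $\exp(-\|\xi\|^\alpha)$ with $\alpha<3$, the inequality of Adamczak [1] gives the upper bound $\exp(-cN^{\alpha/3})$. Such bounds do not identify the true rate. For sums of stretched-exponential variables, the rate is explained by one large summand (Nagaev [13]), or by several for paths [4] and for vectors (Gantert, Prochno and Tuchel [10]). Our probabilistic estimates follow this idea. Those results, however, take the tails of the summands as given. Here we must find out which tails the value of a nonconvex quadratic program can have, and whether a few scenarios can raise the cost of all nearly optimal decisions at once.

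We assume that the feasible sets are nonempty and bounded, that $\Xi$ is polyhedral, and that the tails are of Weibull type with index $\alpha$; see (A1)-(A3) below. Suppose that $T$ is deterministic. We prove that, for all but at most three values of $\varepsilon$, either $\operatorname{Prob}\{|v_N-v|\ge\varepsilon\}$ is exponentially small, or its negative logarithm has one of the orders

$$
N^{\alpha/3},\qquad N^{\alpha/2},\qquad N^{2\alpha/3},\qquad N^{\alpha}.
$$

This list does not depend on the size of the problem, and each member with exponent below one occurs. For exponential or gamma data, the only orders below $N$ are thus $N^{1/3}$, $N^{1/2}$ and $N^{2/3}$. For normal data the only one is $N^{2/3}$, even if $T$ is random. For $\alpha<2$, in contrast, a random $T$ allows infinitely many rates for the probability of underestimation.

The proofs rest on a growth theorem for cubic polynomials on polyhedra. The closest earlier results are those of Frank and Wolfe [9] and Eaves [8] for quadratics, and their extensions to cubics [3, 5, 12]: such a polynomial either attains its infimum or is unbounded below on a half-line. They do not give the order of decrease, and the order $3/2$ cannot be seen on any half-line.

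Section 2 determines how fast $\Phi$ can decrease, and Section 3 studies its growth from above. Section 4 derives the convergence rates. Section 5 concludes.

## 2. Growth of the recourse function from below

The following assumptions are in force throughout.

**(A1)** $X$ is nonempty and bounded, $\Xi$ is an unbounded polyhedron, and $F(x,\xi)\neq\emptyset$ on $X\times\Xi$.

**(A2)** The origin is interior to the convex hull of the rows of $W$.

**(A3)** There are $\alpha>0$ and a continuous, positively homogeneous function $\rho$, positive away from the origin, such that

$$
-\log P\big(B(\xi,\|\xi\|^{-2})\big)=(1+o(1))\,\rho(\xi)^\alpha\qquad(\xi\in\Xi,\ \|\xi\|\to\infty),
$$

where $B(\xi,t)$ is the ball with center $\xi$ and radius $t$.

**Remark 1.** Assumption (A2) comes from [7] and says that $F(x,\xi)$ is bounded. Assumption (A3) holds with $\alpha=2$ for a nondegenerate normal law conditioned on a full-dimensional unbounded polyhedron. It holds with $\alpha=1$ for independent gamma coordinates, and with any $\alpha$ for independent Weibull coordinates of shape $\alpha$.

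The letters $C,c$ denote positive constants that may change from line to line. We use three standard tools.

- *Hoffman's bound* [11]. The distance to the solution set of a consistent linear system is at most a constant times the residual. The constant depends only on the matrix.
- *The Frank-Wolfe theorem* [9]. A quadratic function bounded below on a nonempty polyhedron attains its infimum.
- *Semialgebraic growth and curve selection* [6]. A semialgebraic function of $R$ that tends to $+\infty$ as $R\to\infty$ is asymptotic to $cR^q$ for a rational $q>0$. Every point in the closure of a semialgebraic set is the limit of a continuous curve in that set.

Write $\Xi=\Xi_0+K$, where $\Xi_0$ is a polytope and $K$ is the recession cone. Let $H',u',h',T'$ be the linear parts of $H,u,h,T$. For $\eta\in K$ put

$$
\Phi_3(x,\eta)=\min\left\{\tfrac12w^TH'(\eta)w:\ Ww\le h'(\eta)-T'(\eta)x\right\}.
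$$

If $H$ is deterministic, define $\Phi_2$ in the same way with the objective $\frac12w^THw+u'(\eta)^Tw$. The function $\Phi_k$ is positively homogeneous of degree $k$ in $\eta$. Part (i) of the next proposition is essentially in [7].

**Proposition 1.** (i) *If $R\ge1$ and $\xi,\bar\xi\in\Xi$ have norm at most $R$, then for $x,\bar x\in X$ we have $\|z\|\le CR$ on $F(x,\xi)$, $|\Phi(x,\xi)|\le CR^3$, and*

$$
|\Phi(x,\xi)-\Phi(\bar x,\bar\xi)|\le CR^2\|\xi-\bar\xi\|+CR^3\|x-\bar x\|.
$$

(ii) *Let $k=3$, or let $k=2$ and $H$ be deterministic. For $x\in X$, $a\in\Xi_0$ and $\eta\in K$,*

$$
|\Phi(x,a+\eta)-\Phi_k(x,\eta)|\le C(1+\|\eta\|^{k-1}).
$$

*Proof.* By (A2), the largest coordinate of $Wz$ is at least $c\|z\|$. This bounds $z$ and $\Phi$. For $\|z\|\le CR$, the gradient of the objective in $(z,\xi)$ is $O(R^2)$. Hoffman's bound now gives (i).

The feasible set defining $\Phi_k$ is nonempty, since it contains the limit points of $F(x,a+t\eta)/t$ as $t\to\infty$. Its right-hand side differs from that of $F(x,a+\eta)$ by a bounded vector, so the two sets are at bounded Hausdorff distance. On the ball of radius $C(1+\|\eta\|)$, the gradients of the two objectives and the difference of the objectives are $O(1+\|\eta\|^{k-1})$. This gives (ii). $\square$

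When $T$ is deterministic, the feasible triples $(x,\xi,z)$ form a polyhedron, and the objective of (2) is a cubic polynomial on it. We study this situation in general.

Let $Y$ be a nonempty polyhedron with recession cone $Y^\infty$, and let $p$ be a polynomial of degree at most three. If $p$ is bounded below on $Y$, put $q=0$. Otherwise, semialgebraic growth defines a rational $q\in(0,3]$ by

$$
\min\{p(y):y\in Y,\ \|y\|\le R\}\sim-cR^q .
$$

We call $q$ the *order of decrease*. Write

$$
p(y+td)=p(y)+p_1(y,d)\,t+p_2(y,d)\,t^2+p_3(d)\,t^3 .
$$

Letting $t\to\infty$, we see that on $Y\times Y^\infty$

$$
\begin{aligned}
q<3&\ \Longrightarrow\ p_3\ge0,\\
q<2&\ \Longrightarrow\ p_2\ge0\ \text{ where } p_3=0,\\
q<1&\ \Longrightarrow\ p_1\ge0\ \text{ where } p_3=p_2=0 .
\end{aligned}\tag{3}
$$

We use a version of the familiar decomposition of a sequence into separate scales.

**Lemma 1.** *Let $y^\nu\in Y$, $R_\nu\to\infty$ and $y^\nu/R_\nu\to d\ne0$. Along a subsequence,*

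$$
y^\nu=a^\nu+\sum_{i=1}^k t_i^\nu d_i ,
$$

*where $a^\nu\in Y$ is bounded, $d_i\in Y^\infty$, $d_1=d$, $t_1^\nu/R_\nu\to1$, $t_{i+1}^\nu/t_i^\nu\to0$ and $t_k^\nu\to\infty$.*

*Proof.* Project $y^\nu$ orthogonally on the line spanned by $w_1=d$. If the remainder is unbounded, pass to a subsequence on which its norm diverges and its direction converges to some $w_2$, and repeat. This gives $y^\nu=r^\nu+\sum_{i\le k}\tau_i^\nu w_i$, with $r^\nu$ bounded, $\tau_{i+1}^\nu/\tau_i^\nu\to0$ and $\tau_k^\nu\to\infty$.

For each inequality $\mu^Ty\le\mu_0$ defining $Y$, the first nonzero number among $\mu^Tw_1,\dots,\mu^Tw_k$, if any, is negative. Put $d_1=w_1$ and $d_i=w_i+Ld_{i-1}$ with $L$ large. Then $\mu^Td_i\le0$ for all $i$, and $\mu^Td_k<0$ unless all $\mu^Tw_i$ vanish. Hence $d_i\in Y^\infty$, and $a^\nu=r^\nu+L'd_k\in Y$ for a large constant $L'$. Take $t_i^\nu=\tau_i^\nu-L\tau_{i+1}^\nu$ for $i<k$, and $t_k^\nu=\tau_k^\nu-L'$. $\square$

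**Theorem 1.** (i) *The order of decrease of $p$ on $Y$ belongs to $\{0,1,3/2,2,3\}$.*

(ii) *If $q<2$ and $y^\nu,R_\nu,d$ are as in Lemma 1, then along a subsequence*

$$
|p_3(d)|R_\nu^3+|p_2(y^\nu,d)|R_\nu^2+|p_1(y^\nu,d)|R_\nu\le C\big(|p(y^\nu)|+R_\nu^q\big).\tag{4}
$$

*Proof.* We may assume $q<3$. Take a sequence decomposed as in Lemma 1, and expand $p(a+\sum t_id_i)-p(a)$ into monomials in $t$. The cubic coefficients are constant. By (3), the cubic part is nonnegative for $t\ge0$, so

$$
p(y^\nu)\ge-CR_\nu^2 .\tag{5}
$$

Now assume $q<2$. Let $\gamma_i$, $b_{ij}(a)$ and $\ell_i(a)$ be the coefficients of $t_i^3$, $t_it_j$ $(i\le j)$ and $t_i$. The functions $b_{ij}$ are affine. Evaluate all terms at $(a^\nu,t^\nu)$. Let $\Sigma^+$ be the sum of the positive terms and $-\Sigma^-$ the sum of the negative ones. We show that the negative terms cannot cancel the positive ones.

We need the following consequence of Hoffman's bound. Suppose that $b$ is affine and nonnegative on $Y$, and that a polynomial $\psi$ is nonnegative on $Y\cap\{b=0\}$. Then

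$$
\psi(a^\nu)\ge-Cb(a^\nu).\tag{6}
$$

Indeed, $a^\nu$ is within $Cb(a^\nu)$ of that set, and $\psi$ is Lipschitz on bounded sets. If the set is empty, then $b(a^\nu)$ is bounded away from zero.

*Cubic terms.* Each negative cubic term is $o(\Sigma^+)$. Since $\gamma_i\ge0$, there are two types to check.

Suppose that $t_i^2t_j$, $i\neq j$, has a negative coefficient. Nonnegativity of the cubic part in these two variables forces a positive coefficient on $t_i^3$, and also on $t_it_j^2$ or $t_j^3$. The first monomial dominates $t_i^2t_j$ if $i<j$. Both of the others dominate it if $i>j$.

Suppose that $t_it_jt_l$, $i<j<l$, has a negative coefficient. Then one of $t_i^3$, $t_i^2t_j$, $t_i^2t_l$, $t_it_j^2$ has a positive coefficient. Otherwise the cubic part would be negative at $(t_i,t_j,t_l)=(\tau,1,\delta)$, with the other variables zero, for small $\delta$ and large $\tau$. Each of these four monomials dominates $t_it_jt_l$.

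*Quadratic terms.* Fix $i\le j$. If one of $t_i^3$, $t_i^2t_j$, $t_it_j^2$ has a nonzero coefficient, then $t_it_j=o(\Sigma^+)$. Suppose that all three coefficients vanish. Then $b_{ii}\ge0$ on $Y$ by (3), so only $i<j$ needs attention.

If $b_{ij}\ge0$ on $Y\cap\{b_{ii}=0\}$, then (6) bounds the negative part of $b_{ij}t_it_j$ by $C(t_j/t_i)b_{ii}t_i^2=o(\Sigma^+)$.

Otherwise there is a fixed $a\in Y$ with $b_{ii}(a)=0$ and $b_{ij}(a)<0$, and

$$
p(a+t_id_i+t_jd_j)=\gamma_jt_j^3+b_{ij}(a)t_it_j+b_{jj}(a)t_j^2+O(1+t_i+t_j).
$$

If $\gamma_j=0$, the choice $(t_i,t_j)=(L\tau,\tau)$ with $L$ large and $\tau\to\infty$ gives $q\ge2$. Hence $\gamma_j>0$. The choice $(L\tau^2,\tau)$ shows that this case occurs only if $q\ge3/2$. Along our sequence, Young's inequality gives, for every $\delta>0$,

$$
|b_{ij}|t_it_j\le\delta\gamma_jt_j^3+C_\delta t_i^{3/2}\le\delta\Sigma^++C_\delta R_\nu^{3/2}.
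$$

*Linear terms.* These are always $O(R_\nu)$. If $q<1$, their negative parts are $o(\Sigma^+)$. This is clear when $\gamma_i>0$. When $\gamma_i=0$, (3) and (6) give $\ell_it_i\ge-Cb_{ii}t_i$, and $b_{ii}t_i\le\Sigma^+/t_i$.

Let $q'$ be the largest element of $\{0,1,3/2\}$ not exceeding $q$. The three steps give $\Sigma^-\le\frac12\Sigma^++CR_\nu^{q'}$ for large $\nu$. Since $p(y^\nu)=\Sigma^+-\Sigma^-+O(1)$, we obtain

$$
0\le\Sigma^++\Sigma^-\le3p(y^\nu)+CR_\nu^{q'}.\tag{7}
$$

If $q>0$, choose $y^\nu$ to minimize $p$ on $Y$ within balls of diverging radii, and put $R_\nu=\|y^\nu\|$. Then $p(y^\nu)\sim-cR_\nu^q$, and we may assume that $y^\nu/R_\nu$ converges. Thus (5) excludes $2<q<3$, and (7) gives $q=q'$ when $q<2$. This proves (i).

Finally, $j!\,p_j(y^\nu,d)$ is the $j$th derivative of the expansion with respect to $t_1$. The operator $t_1^j\partial^j/\partial t_1^j$ multiplies each monomial by a number in $[0,6]$. So (4) follows from (7). $\square$

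From now on, $q$ denotes the order of decrease of $\Phi$. That is, $q=0$ if $\Phi$ is bounded below on $X\times\Xi$, and otherwise

$$
\min\{\Phi(x,\xi):x\in X,\ \xi\in\Xi,\ \|\xi\|\le R\}\sim-cR^q .
$$

**Theorem 2.** *Over all problems satisfying* (A1) *and* (A2)*, the positive values taken by $q$ are exactly the following.*

| | $T$ deterministic | $T$ arbitrary |
|---|---|---|
| $H$ deterministic | $1,\ 2$ | $2$ and all rationals in $(0,1]$ |
| $H$ arbitrary | $1,\ 3/2,\ 2,\ 3$ | $3$ and all rationals in $(0,2]$ |

*Proof.* The order is rational because $\Phi$ is semialgebraic. By Proposition 1(ii), $q=3$ if $\Phi_3$ is negative somewhere, and $q\le2$ otherwise. For deterministic $H$, the function $\Phi_2$ gives $q=2$ or $q\le1$ in the same way.

For deterministic $T$, let

$$
Y=\{(x,\xi,z):x\in X,\ \xi\in\Xi,\ z\in F(x,\xi)\},\qquad p=\tfrac12z^TH(\xi)z+u(\xi)^Tz.\tag{8}
$$

On $Y$ we have $\|\xi\|\le\|y\|\le C(1+\|\xi\|)$. Hence $p$ and $\Phi$ have the same order of decrease, and Theorem 1 applies. This excludes all values not in the table.

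For the examples, let $\Xi$ be a nonnegative orthant and $X=[0,1]$. With the constraint $z=\xi_1$, the objectives $-z$, $-\xi_1z$ and $-\xi_1z^2$ give $q=1,2,3$. Next,

$$
\Phi=\min\{\xi_2z^2-\xi_1z:0\le z\le\xi_2\}\ \ge\ \min_{z\ge0}(z^3-\xi_1z)=-2(\xi_1/3)^{3/2},\tag{9}
$$

with equality when $\xi_2=(\xi_1/3)^{1/2}$. This gives $q=3/2$.

Every rational $\theta\in(0,1]$ can be written as $(2k-2j)/(2k-j)$ with integers $0\le j<k$. For $\xi=(\xi_0,\dots,\xi_k)$ put

$$
\psi(x,\xi)=\sum_{i=1}^k(\xi_i-x\xi_{i-1})^2+\xi_k^2-\xi_j .
$$

Fix the coordinates of $z$ to be $\xi_i-x\xi_{i-1}$, $\xi_k$ and $\xi_j$. This represents $\psi$ in the form (2) with deterministic $H$, and $\xi_0\psi$ with affine $H$. In both cases $H\succeq0$.

Suppose that $\psi<0$ and $t=\xi_j\ge4k^2$. Each square in $\psi$ is less than $t$, so $|\xi_i-x^i\xi_0|\le k\sqrt t$ for all $i$. Therefore $x^j\xi_0\ge t/2$ and $x^k\xi_0\le(k+1)\sqrt t$. The identity $(x^j\xi_0)^k=(x^k\xi_0)^j\xi_0^{k-j}$ gives $t\le C\xi_0^\theta$. It follows that $\psi\ge-C(1+\xi_0^\theta)$ everywhere.

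Conversely, for $\xi_0\ge1$, the choice $x=\frac12\xi_0^{-1/(2k-j)}$, $\xi_i=x^i\xi_0$ gives $\psi=-(2^{-j}-4^{-k})\xi_0^\theta$. Thus $\psi$ has order $\theta$, and $\xi_0\psi$ has order $1+\theta$. $\square$

## 3. Growth of the recourse function from above

A scenario can lower $v_N$ by making one decision cheap. To raise $v_N$, the sample must make all nearly optimal decisions expensive. We therefore need growth from above that persists on a neighborhood of a decision. This is a max-min question, to which Theorem 1(i) does not apply.

We begin with a lemma on zero sets. The convexity in its proof is known for local minimizers of cubics [2].

**Lemma 2.** (i) *If a polynomial of degree at most three is nonnegative on a polyhedron, then its zeros in that polyhedron form a finite union of polyhedra.*

(ii) *Suppose also that the polyhedron is a product $Y_1\times Y_2$, and that the polynomial is affine in one of the two arguments. Then its zeros form a finite union of products of polyhedra.*

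*Proof.* (i) Let $Z_E$ be the set of zeros in the relative interior of a face $E$. On the line through two points of $Z_E$, the polynomial has two double roots, so it vanishes identically. Hence $Z_E$ is convex and the polynomial vanishes on its affine hull. The zero set is the union of the sets $E\cap\operatorname{aff}Z_E$.

(ii) Let the polynomial $\psi(y,d)$ be affine in $y$. Choose a relative interior point $y_E$ of each face $E$ of $Y_1$. If $\psi(\cdot,d)$ vanishes at one relative interior point of $E$, then it vanishes on $E$. So the zero set is the union of the sets $E\times\{d\in Y_2:\psi(y_E,d)=0\}$. Apply (i). $\square$

**Theorem 3.** *Let $\kappa\in\{1,2,3\}$ and $\kappa>q$. Suppose that $T$ is deterministic, or that $\kappa=3$, or that $\kappa=2$ and $H\succeq0$ on $\Xi$. Then each $x\in X$ has exactly one of the following properties:*

(a) *$\Phi(x,\xi)\le C(1+\|\xi\|)^{\kappa-1}$ on $\Xi$ for some $C$;*

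(b) *there are $\xi\in\Xi$ and $\eta\in K$ such that*

$$
\liminf_{X\ni x'\to x,\ t\to\infty}t^{-\kappa}\,\Phi(x',\xi+t\eta)>0 .
$$

In (b) the value $x'=x$ is allowed.

*Proof.* The properties are incompatible. We assume that (b) fails and prove (a).

**Case 1: $\kappa=3$.** Proposition 1 shows first that $\Phi_3(x,\cdot)\le0$ on $K$, and then that (a) holds.

**Case 2: $\kappa=2$ and $H\succeq0$.** Here $H'(\eta)\succeq0$ on $K$. Let $V$ be the common kernel of these matrices. For each $w$, the function $w^TH'(\cdot)w$ is linear and nonnegative on $K$. Hence $\ker H'(\eta)=V$ for $\eta$ in the relative interior of $K$.

Fix such an $\eta$ and $a\in\Xi_0$. If $tw$ solves (2) at $(x',a+t\eta)$, then $w$ stays bounded as $t\to\infty$, and

$$
t^{-2}\Phi(x',a+t\eta)=\tfrac t2w^TH'(\eta)w+\tfrac12w^TH(a)w+u'(\eta)^Tw+o(1).
$$

Since (b) fails, some limit point $w$ satisfies

$$
w\in V,\qquad Ww\le h'(\eta)-T'(\eta)x,\qquad\tfrac12w^TH(a)w+u'(\eta)^Tw\le0 .
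$$

Solutions of this system obey $\|w\|\le C\|\eta\|$. By taking limits, it is solvable for every $\eta\in K$. For $z\in F(x,a)$, the point $z+w$ belongs to $F(x,a+\eta)$. Its cost is at most $C(1+\|\eta\|)$, by the last inequality and $H'(\eta)w=0$. This is (a).

**Case 3: $T$ is deterministic and $\kappa\le2$.** Use $Y,p$ from (8), and put $\pi(x,\xi,z)=(x,\xi)$. Call $(y,d)\in Y\times Y^\infty$ *flat* if $t\mapsto p(y+td)$ has degree less than $\kappa$.

*Step 1: the flat pairs form a finite union of products $Y_k\times D_k$ of polyhedra.* By (3) and Lemma 2(i), the zeros of $p_3$ in $Y^\infty$ form finitely many polyhedra $D$. On each $Y\times D$, the polynomial $p_2$ is nonnegative, has degree at most three, and is affine in $y$. So Lemma 2(ii) applies. If $\kappa=1$, apply it again on each resulting product to $p_1$, which is linear in $d$.

*Step 2: for $\xi\in\Xi$ and $0\ne\eta\in K$, some flat pair satisfies $\pi d=(0,\eta)$ and $\pi y=(x,\xi+t\eta)$ with $t\ge0$.* Since (b) fails and $q<\kappa$, there are $y^\nu=(x^\nu,\xi+R_\nu\eta,z^\nu)\in Y$ with $x^\nu\to x$, $R_\nu\to\infty$ and $p(y^\nu)=o(R_\nu^\kappa)$. We may assume $y^\nu/R_\nu\to d$, so that $\pi d=(0,\eta)$. By (4),

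$$
p_3(d)=0,\qquad p_2(y^\nu,d)=o(R_\nu^{\kappa-2}),\qquad p_1(y^\nu,d)=o(R_\nu^{\kappa-1}).
$$

If $\kappa=2$, the quadratic function

$$
(y,t)\mapsto p_2(y,d)+\|\pi y-(x,\xi+t\eta)\|^2
$$

is a sum of two nonnegative terms on $Y\times\mathbb R_+$ and has infimum zero. The Frank-Wolfe theorem provides a zero, and hence the required pair.

If $\kappa=1$, the affine function $p_2(\cdot,d)$ attains its infimum zero on a nonempty face $Y_d$ of $Y$. Hoffman's bound gives $\bar y^\nu\in Y_d$ with $\|\bar y^\nu-y^\nu\|=o(1/R_\nu)$. As $p_1(\cdot,d)$ is quadratic, $p_1(\bar y^\nu,d)\to0$. Repeat the preceding argument with $p_1$ and $Y_d$ in place of $p_2$ and $Y$.

*Step 3: a uniform bound.* Fix a point $y_k$ in each $Y_k$, and put $\Xi_k=\{\xi:(x,\xi)\in\pi Y_k\}$ for $k\geq1$. The hyperplanes defining $\Xi$ and the $\Xi_k$ cut $\mathbb R^s$ into finitely many relatively open cells. Each of these polyhedra is a union of cells.

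Let $\xi\in\Xi$ lie in the cell $\sigma$. The closure of $\sigma$ is a polytope plus a cone, so it has a recession direction $\eta\in K$ with $\|\xi-\eta\|\le C$. The half-line $\xi+\mathbb R_+\eta$ stays in $\sigma$. It suffices to treat large $\|\xi\|$, so we may assume $\eta\ne0$.

Take $(y,d)$ from Step 2. Every pair $(y+td,d)$ with $t\ge0$ is flat, so some $Y_k\times D_k$ contains these pairs for arbitrarily large $t$. Thus $d\in D_k\cap Y_k^\infty$. Moreover $\Xi_k$ meets $\sigma$, which implies $\xi\in\Xi_k$.

Now $y_k+d\in Y_k$ and $\|\pi(y_k+d)-(x,\xi)\|\le C$. Hoffman's bound gives $\bar y\in Y_k$ with $\pi\bar y=(x,\xi)$ and $\|\bar y-d\|\le C$. The pair $(\bar y,d)$ is flat, so

$$
\Phi(x,\xi)\le p(\bar y)=p(\bar y-d)+p_1(\bar y-d,d).
$$

The first term is bounded. The second is zero if $\kappa=1$, and is at most $C\|d\|\le C(1+\|\xi\|)$ if $\kappa=2$. There are finitely many cells and products, so the constants do not depend on $\xi$. $\square$

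## 4. Convergence rates of SAA

For $M\ge1$, call $\xi^j$ an *outlier* if $\rho(\xi^j)^\alpha>M$. Let $O$ be the set of indices of outliers, and put

$$
S=\sum_{j\in O}\rho(\xi^j)^\alpha,\qquad
\Delta=\sup_{x\in X}\Big|f_N(x)-f(x)-\frac1N\sum_{j\in O}\Phi(x,\xi^j)\Big| .
$$

The next two lemmas adapt the usual truncation and large-summand arguments [13].

**Lemma 3.** *Let $0<\beta\le1$ and $\sigma,\delta>0$. Suppose that events $E_N$ satisfy $E_N\cap\{\Delta\le\delta\}\subset\{S\ge\sigma N^\beta\}$ for all $N$ and all $M\geq M_0$. Then $\limsup N^{-\beta}\log\operatorname{Prob}(E_N)$ is at most $-\sigma$ if $\beta<1$, and is negative if $\beta=1$.*

*Proof.* The set $\Xi\cap\{k\le\|\xi\|\le k+1\}$ is covered by polynomially many of the balls in (A3). Hence $Ee^{\theta\rho(\xi)^\alpha}<\infty$ for every $\theta<1$. For $0<\theta<1$, Markov's inequality then gives

$$
\operatorname{Prob}\{S\ge\sigma N^\beta\}\le\exp(-\theta\sigma N^\beta+CNe^{-cM}).
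$$

The function $\Phi(x,\xi)\mathbf 1\{\rho(\xi)^\alpha\le M\}$ is bounded, and Lipschitz in $x$, with constant $CM^{3/\alpha}$. For large $M$, its mean is uniformly within $\delta/2$ of $E\Phi(x,\xi)$. Hoeffding's inequality on a net in $X$ gives

$$
\operatorname{Prob}\{\Delta>\delta\}\le CM^{3n/\alpha}\exp(-cNM^{-6/\alpha}).
$$

Take $M=\log^2N$ if $\beta<1$, and a large constant $M$ if $\beta=1$. $\square$

**Lemma 4.** *For each $N$, choose $k_N=o(N)$ points $\zeta^i\in\Xi$, with $k_N\geq1$ and $\min_i\|\zeta^i\|\to\infty$. For every $\delta>0$, the event*

$$
\sup_{x\in X}\Big|f_N(x)-f(x)-\frac1N\sum_i\Phi(x,\zeta^i)\Big|\le\delta
$$

*has probability at least $\exp\big(-(1+o(1))\sum_i\rho(\zeta^i)^\alpha\big)$.*

*Proof.* Require $\xi^i\in B(\zeta^i,\|\zeta^i\|^{-2})$ for $i\le k_N$. By (A3), this has the stated probability. By Proposition 1, it implies $|\Phi(x,\xi^i)-\Phi(x,\zeta^i)|\le C$ on $X$. The remaining scenarios are independent of this event and obey the uniform law of large numbers. $\square$

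We first treat underestimation, with no restriction on $H$ or $T$.

**Theorem 4.** *Let* (A1)-(A3) *hold and let $\varepsilon>0$. If $q\le\alpha$, then $\operatorname{Prob}\{v_N\le v-\varepsilon\}\le e^{-cN}$ for large $N$. If $q>\alpha$, then*

$$
\lim_{N\to\infty}N^{-\alpha/q}\log\operatorname{Prob}\{v_N\le v-\varepsilon\}=-\lambda^{-\alpha/q},
$$

*where*

$$
\lambda=\limsup_{\xi\in\Xi,\ \|\xi\|\to\infty}\ \max_{x\in X}\frac{-\Phi(x,\xi)}{(f(x)-v+\varepsilon)\,\rho(\xi)^q}\in(0,\infty).
$$

*Proof.* Put $\omega(x)=f(x)-v+\varepsilon\ge\varepsilon$, and fix $\delta\in(0,1)$. If $v_N\le v-\varepsilon$ and $\Delta\le\delta\varepsilon$, then a minimizer $x$ of $f_N$ satisfies

$$
-\sum_{j\in O}\Phi(x,\xi^j)\ge(1-\delta)N\omega(x).\tag{10}
$$

If $q\le\alpha$, this implies $S\ge cN$, and Lemma 3 applies.

Let $q>\alpha$. The definition of $q$ shows that $0<\lambda<\infty$. For large $M$, (10) gives $\sum_{j\in O}\rho(\xi^j)^q\ge(1-\delta)N/(\lambda+\delta)$. Since $t\mapsto t^{\alpha/q}$ is subadditive,

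$$
S\ge\Big(\frac{(1-\delta)N}{\lambda+\delta}\Big)^{\alpha/q}.
$$

Lemma 3 and $\delta\to0$ give the upper bound.

For the lower bound, take a sequence attaining $\lambda$ along which

$$
\big(x,\ \xi/\|\xi\|,\ -\Phi(x,\xi)/\|\xi\|^q,\ 1/\|\xi\|\big)\to(\bar x,\eta,\ell,0).
$$

Then $\ell=\lambda\omega(\bar x)\rho(\eta)^q$. The set of all such quadruples is semialgebraic, because $q$ is rational. By curve selection, the same limit is attained along a curve on which $\|\xi\|$ takes every large value.

Choose $(x_N,\zeta_N)$ on this curve with $\|\zeta_N\|^q=(1+\delta)N\omega(\bar x)/\ell$. Then

$$
\lim\big(f(x_N)+\Phi(x_N,\zeta_N)/N\big)\le v-\varepsilon-\delta\varepsilon,\qquad
\rho(\zeta_N)^q\sim(1+\delta)N/\lambda .
$$

Apply Lemma 4 to the single point $\zeta_N$, and let $\delta\to0$. $\square$

**Remark 2.** For the convex one-variable recourse (9), with independent standard exponential $\xi_1,\xi_2$, Theorem 4 gives

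$$
\operatorname{Prob}\{v_N\le v-\varepsilon\}=\exp\big(-(3+o(1))(\varepsilon N/2)^{2/3}\big).
$$

Yet $|\Phi|$ grows at most linearly on every half-line, which would wrongly suggest exponential convergence.

We turn to the two-sided error. Let $e(x)$ be the least integer $k\ge0$ such that $\Phi(x,\xi)\le C(1+\|\xi\|)^k$ on $\Xi$ for some $C$. Define

$$
r(\varepsilon)=\max\Big\{q,\ \min\{e(x):x\in X,\ f(x)<v+\varepsilon\}\Big\}.
$$

This function is nonincreasing and takes at most four values, so it has at most three jumps. By Theorem 2, its values lie in $\{0,1,3/2,2,3\}$ when $T$ is deterministic.

**Theorem 5.** *Let* (A1)-(A3) *hold, let $\varepsilon>0$ and put $r=r(\varepsilon)$.*

(i) *If $r\le\alpha$, then $\operatorname{Prob}\{|v_N-v|\ge\varepsilon\}\le e^{-cN}$ for large $N$.*

(ii) *Suppose that $r>\alpha$, that $r(\cdot)$ does not jump at $\varepsilon$, and that one of the following holds:*

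- (C1) *$T$ is deterministic;*
- (C2) *$H\succeq0$ on $\Xi$ and $\alpha\ge1$;*
- (C3) *$\alpha\ge2$.*

*Then, for large $N$,*

$$
\exp(-CN^{\alpha/r})\le\operatorname{Prob}\{|v_N-v|\ge\varepsilon\}\le\exp(-cN^{\alpha/r}).
$$

*Proof.* Put $\bar r=\max\{r,\alpha\}$. Theorem 4 bounds the probability of underestimation by $\exp(-cN^{\alpha/\bar r})$.

For overestimation, choose $x$ with $e(x)\le r$ and $2\delta:=v+\varepsilon-f(x)>0$. If $v_N\ge v+\varepsilon$ and $\Delta\le\delta$, then

$$
\delta N\le\sum_{j\in O}\Phi(x,\xi^j)\le C\sum_{j\in O}\rho(\xi^j)^{\bar r}\le CS^{\bar r/\alpha}.
$$

Lemma 3 now proves (i) and the upper bound in (ii).

If $r=q$, the lower bound follows from Theorem 4. Otherwise $\kappa=r$ is an integer exceeding $q$ and $\alpha$. Under any of (C1)-(C3), Theorem 3 applies to this $\kappa$.

Since there is no jump at $\varepsilon$, there is $\varepsilon'>\varepsilon$ such that $e\ge\kappa$ on the compact set $X'=\{x\in X:f(x)\le v+\varepsilon'\}$. Thus property (b) holds at every point of $X'$. By compactness, finitely many relatively open sets $U_i\subset X$ cover $X'$, with

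$$
\Phi(x,a_i+t\eta_i)\ge ct^\kappa\qquad(x\in U_i,\ t\text{ large})
$$

for suitable $a_i\in\Xi$ and $0\neq\eta_i\in K$.

Put $\zeta^i=a_i+(LN)^{1/\kappa}\eta_i$. Because $q<\kappa$, each $\Phi(\cdot,\zeta^i)$ is at least $-o(N)$ on all of $X$. Hence, for a large constant $L$,

$$
f(x)+\frac1N\sum_i\Phi(x,\zeta^i)\ge v+\varepsilon'-o(1)
$$

uniformly on $X$. As $\sum_i\rho(\zeta^i)^\alpha=O(N^{\alpha/\kappa})$, Lemma 4 gives the lower bound. $\square$

The four examples with deterministic $T$ in the proof of Theorem 2 have $\Phi\le0$, and therefore $r=q$. So each rate with $r\in\{1,3/2,2,3\}$ and $r>\alpha$ occurs.

We can also replace the sufficient moment condition of [7] by an exact criterion.

**Corollary 1.** *Assume* (A1)-(A3) *and one of* (C1)-(C3)*. The probability $\operatorname{Prob}\{|v_N-v|\ge\varepsilon\}$ is exponentially small for every $\varepsilon>0$ if and only if $q\le\alpha$ and $e(x^*)\le\alpha$ for at least one optimal solution $x^*$ of* (1).

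*Proof.* Sufficiency follows from Theorem 5(i), and Theorem 4 shows that $q\le\alpha$ is necessary. Suppose that $q\le\alpha$ but $e>\alpha$ at every optimal solution. Let $\kappa$ be the least integer exceeding $\alpha$. By Theorem 3, property (b) holds at every optimal solution, so $e\ge\kappa$ on a neighborhood of the solution set. Thus $r(\varepsilon)>\alpha$ for all small $\varepsilon$, and Theorem 5(ii) excludes exponential convergence. $\square$

Our last result shows that Theorem 5(ii) can fail for every $\alpha<2$ if $T$ is random and $H$ is indefinite. Let $X=[0,1]$ and $\Xi=\mathbb R_+^2$, and write $t=\xi_2-\xi_1x$. Minimize $\xi_1(z_1z_3+z_2z_4)$ subject to

$$
z\ge0,\qquad z_3+z_4=\xi_1,\qquad z_1\ge1-t,\qquad z_2\ge1+t,\qquad z_1,z_2\le1+\xi_1+\xi_2 .
$$

This problem satisfies (A1) and (A2), and its value is

$$
\Phi(x,\xi)=\xi_1^2\,\big(1-|\xi_2-\xi_1x|\big)_+ .\tag{11}
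$$

Here $q=0$ and $e\equiv2$, so $r\equiv2$. The true rate is nevertheless faster than $\exp(-cN^{\alpha/2})$.

**Theorem 6.** *Consider the recourse function* (11) *under* (A3)*, and let $\varepsilon>0$. If $\alpha<1$, then*

$$
\operatorname{Prob}\{|v_N-v|\ge\varepsilon\}=\exp\big(-\Theta(N^{(1+\alpha)/2})\big).
$$

*If $\alpha\ge1$, this probability is exponentially small.*

*Proof.* Underestimation is exponentially unlikely by Theorem 4. Choose an interval $J\subset X$ of length $|J|>0$ on which $f\le v+\varepsilon/2$. If $v_N\ge v+\varepsilon$ and $\Delta\le\varepsilon/4$, then $\sum_{j\in O}\Phi(x,\xi^j)\ge\varepsilon N/4$ on $J$.

The function $\Phi(\cdot,\xi)$ vanishes outside an interval of length $2/\xi_1$, and its integral is at most $\xi_1$. If at least $|J|\sqrt N/4$ outliers have $\xi_1\ge\sqrt N$, then $S\ge cN^{(1+\alpha)/2}$. Otherwise these outliers contribute nothing on at least half of $J$. Integrating over that part gives

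$$
\sum_{j\in O,\ \xi_1^j<\sqrt N}\xi_1^j\ge\varepsilon|J|N/8 .
$$

For $\alpha<1$, each term satisfies $(\xi^j_1)^\alpha\ge\xi^j_1N^{(\alpha-1)/2}$, so again $S\ge cN^{(1+\alpha)/2}$. For $\alpha\ge1$, we get $S\ge cN$. Lemma 3 proves the upper bounds.

For the lower bound, put $R=\sqrt{2\varepsilon N}$ and $\zeta^i=(R,i)$ for $i=0,\dots,\lceil R\rceil$. Then $\sum_i\Phi(x,\zeta^i)=2\varepsilon N$ on $X$, and $\sum_i\rho(\zeta^i)^\alpha=O(N^{(1+\alpha)/2})$. Apply Lemma 4. $\square$

## 5. Conclusions

Under (A1)-(A3) and with a deterministic technology matrix, SAA for quadratic recourse has at most four convergence rates slower than exponential, apart from at most three exceptional tolerances. This holds for indefinite Hessians and in every dimension. A random Hessian adds the orders $3$ and $3/2$ to the orders $1$ and $2$ of a fixed Hessian. A random technology matrix allows every rational order in $(0,2]$ for underestimation, and it can make the rate depend on a growing number of large scenarios.

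We have not determined the two-sided rate at the exceptional tolerances, or its leading constant. A general formula for that rate outside (C1)-(C3) also remains open. Theorem 6 shows that it must involve more than the growth orders $q$ and $e$.
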